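# Constant-Factor Approximation for Bayesian Bandits under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the finite-horizon Bayesian bandit problem with delayed feedback, constant-factor approximation algorithms are known when the delays are fixed and shorter than the horizon by a logarithmic factor. We remove this restriction. For arbitrary arm-dependent fixed delays, we compute in polynomial time a policy that earns an absolute constant fraction of the optimal expected reward. The same holds for experiments run in any number of equal batches. For random delays with arbitrary arm-dependent distributions, we obtain a constant factor in quasi-polynomial time. The main tool is a black-box scheduler that runs single-arm plans in simulated environments fed from buffers. Under this scheduler, each arm falls behind its plan by an additive amount proportional to its own number of plays, whatever the delays are.

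## 1. Introduction

This paper is about allocating $n$ plays among arms with known priors when the outcome of a play is learned only later. A clinical trial that enrolls patients for two years and has a six-month endpoint is an example, as is a short advertising campaign with slow conversions. The optimal policy is well defined, but its dynamic program has exponential size. One therefore asks for an efficiently computable policy whose expected reward is a constant fraction of the optimum.

Guha, Munagala and Pál (2010) and Guha and Munagala (2013) gave such a policy for fixed delays of order at most $n/\log n$. To our knowledge, it has remained open whether this restriction is needed. The excluded case is the one where the horizon holds only a few rounds of feedback, and there the optimum is very sensitive to timing. Suppose that each of $n$ arms always pays 1 with prior probability $n^{-2}$, and otherwise always pays 0. With delay $n/2$, testing $n/4$ arms and then playing a good one earns $\Omega(1)$. With delay $n$, no policy earns more than $1/n$. An approximation algorithm thus cannot afford to slow a policy down by a constant factor, or even to give up one round of feedback.

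We show that no restriction on the delays is needed. Our starting point is the queue reduction of Joulani, György and Szepesvári (2013). In a stochastic problem, a base algorithm can be run unchanged in a simulated environment fed from per-arm buffers, and the mismatch between simulation and reality is additive and can be charged arm by arm. We apply this to the waiting that arms impose on each other. Each arm gets its own base algorithm and its own simulated clock, and we prove that a simple priority rule keeps the lag of each clock proportional to the number of plays of that arm. Such a lag costs only a constant fraction of the arm's reward.

Section 2 defines the model and reviews earlier work. The scheduler is analyzed in Section 3, and Section 4 shows how to compute its base algorithms. Two longer proofs are in the appendix.

## 2. The Bayesian delayed feedback model

There are $K$ independent arms. Arm $i$ has a parameter $\theta_i$, drawn from a known prior, and a *stack* of entries $(X_{i,j},\tau_{i,j})_{j\ge1}$. Given $\theta_i$, the rewards $X_{i,j}\ge0$ are i.i.d. with mean $\mu_i=\mu_i(\theta_i)$, where $\mathbb E[\mu_i]<\infty$. The delays $\tau_{i,j}\in\{0,1,\dots\}\cup\{\infty\}$ are i.i.d. with a known law that may depend on $i$, and they are independent of the parameters and rewards. The delays are *fixed* if each of these laws is a point mass. Figure 1 gives the protocol.

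> At each time instant $t=1,\dots,n$:
> 1. The policy plays at most one arm.
> 2. If this is the $j$-th play of arm $i$, the policy earns $X_{i,j}$.
> 3. The triple $(i,j,X_{i,j})$ is revealed at the end of instant $t+\tau_{i,j}$.
>
> **Figure 1.** Bayesian bandit with delays. A reward counts even if it is never revealed.

Let $R(\pi)$ be the expected total reward of a policy $\pi$, and let $\mathrm{OPT}=\sup_\pi R(\pi)$. Write $N_i$ for the number of plays of arm $i$. Given $\theta_i$, the event $\{N_i\ge j\}$ is independent of $X_{i,j}$. Summing over $j$ gives
$$R(\pi)=\sum_{i=1}^K\mathbb E[\mu_iN_i].\tag{1}$$

For the computational results, each prior is given by its *posterior graph*. This is a finite layered graph whose nodes are the posteriors reachable after $0,1,\dots,n$ observed rewards. Nodes carry posterior means, and edges carry reward values and their predictive probabilities. For Bernoulli rewards and any prior, the graph has $O(n^2)$ nodes. Delay laws are given by their probabilities on $\{0,\dots,n\}$. All numbers are rational, and $L\ge n$ denotes the input length.

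### 2.1. Related work

Table 1 compares our results with earlier guarantees.

| Feedback | Approximation factor | Time | Source |
|---|---|---|---|
| No delay | $2$ | polynomial | Guha and Munagala (2013) |
| Fixed delays, all $O(n/\log n)$ | $O(1)$ | polynomial | Guha et al. (2010); Guha and Munagala (2013) |
| **Arbitrary fixed delays** | $O(1)$ | **polynomial** | **Theorem 8** |
| **Any number of equal batches** | $O(1)$ | **polynomial** | **Corollary 9** |
| **Geometric delays** | $O(1)$ | **polynomial** | **Theorem 6** |
| **Arbitrary random delays** | $O(1)$ | $n^{O(\log n)}\mathrm{poly}(L)$ | **Theorem 6** |

**Table 1.** Approximation of the Bayes-optimal reward. New results are in bold.

Bayesian bandits with delayed responses were studied by Eick (1988), and their indexability by Caro and Yoo (2010). Hardwick et al. (2006) computed optimal designs for two arms with exponential delays. Regret bounds are available for delays (Joulani et al., 2013; Lancewicki et al., 2021; Wu and Wager, 2022) and for batches (Perchet et al., 2016). They do not yield approximation factors, because OPT can be far smaller than the regret bound, as in the example above.

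Besides the buffer simulation, we use several known ideas.

- Relaxing to single-arm policies that share the plays only in expectation goes back to Whittle (1988). Guha and Munagala (2007) used it for approximation. Time-indexed relaxations with randomized rounding appear in Gupta et al. (2011) and Ma (2018).
- Keeping a fixed fraction of an arm's plays on every path keeps that fraction of its reward. This is the truncation argument of Farias and Madan (2011) and Guha and Munagala (2013).
- Guha et al. (2010), the closest earlier work, also restructure single-arm policies by playing ahead and storing outcomes.
- Our priority rule is a form of least-attained-service scheduling (Kleinrock, 1976). Its analysis resembles the delay-sequence arguments of packet routing (Upfal, 1984), where random offsets are also a standard way to spread load (Leighton et al., 1994).

The main new ingredients are the lag bound of Lemma 4 and the time change of Lemma 7. The proofs below do not rely on results from these papers.

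## 3. A Black-Box Scheduler for Delayed Feedback

We first describe the base algorithms, which we call plans, and then the scheduler that combines them. Throughout,
$$\ell=\lfloor\log_2(n+1)\rfloor,\qquad \varepsilon=2^{-9}.$$
Note that $n/2\le 2^\ell-1\le n$.

### 3.1. Single-arm plans

A *plan* for arm $i$ is a randomized rule that interacts with this arm alone. At each instant $t\le n$ it may request any number of plays, up to $n$ in total. All plays requested at $t$ are executed at $t$, and their feedback arrives as in Figure 1.

If the plan requests $U_i$ plays in total, its *value* is $\mathbb E[\mu_iU_i]$. Its *load at $t$* is the expected number of plays that it requests at $t$. A plan is *timely* if, for every $t\le n$, it never requests more than $4(n+1-t)$ plays during the instants $t,\dots,n$.

A *family* consists of one plan per arm, with independent randomization. Its value is the sum of the values. It has load at most $\lambda$ if the loads at each $t$ sum to at most $\lambda$. *Thinning* by $q$ means that each plan is independently run with probability $q$ and otherwise requests nothing. This multiplies value and load by $q$.

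**Lemma 1.** *For every policy $\pi$ there is a family of timely plans with value $R(\pi)$ and load at most 1.*

*Proof.* The plan for arm $i$ runs $\pi$, simulates all other arms with private randomness, and requests one play whenever $\pi$ plays $i$. Its load at $t$ is the probability that $\pi$ plays $i$ at $t$. These probabilities sum to at most 1, and (1) gives the value. ∎

A *doubling plan* makes requests of *levels* $0,1,2,\dots$ in this order, and may stop at any point. The request of level $k$ consists of $2^k$ plays, and several requests may be made in one instant. Level $k$ may be requested at instant $t$ only if
$$k<\ell\qquad\text{and}\qquad 2^k\le 8(n+1-t).\tag{2}$$

**Lemma 2.** *Every timely plan $P$ can be replaced by a doubling plan with at least half its value and, at each instant, at most three times its load. The new plan simulates $P$ and makes requests only at instants at which $P$ does.*

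*Proof.* Draw independent indices $J_k$, uniform on $\{2^k,\dots,2^{k+1}-1\}$. Let the first play of $P$ trigger level 0, and let its $J_k$-th play trigger level $k+1$. The new plan makes each request when it is triggered. It halts for good at the first request that would violate (2).

Suppose that the new plan has not halted and $P$ asks for its $j$-th play, where $2^k\le j<2^{k+1}$. Then levels $0,\dots,k$ have been triggered, and they contain $2^{k+1}-1\ge j$ plays. Hence every stack entry reaches the new plan no later than it would reach $P$. Its delay is known on arrival, so it can be buffered until $P$ is due to see it. The simulation is therefore feasible.

The run of $P$ on the stack is independent of the indices $J_k$. Its $j$-th play triggers $2^{k+1}\cdot2^{-k}=2$ plays in expectation, plus one more if $j=1$. This proves the load bound.

Let $P$ request $U$ plays, and let its $j$-th play, with $j\le\lceil U/2\rceil$, occur at instant $t$. Timeliness gives $4(n+1-t)\ge U-j+1\ge j$. Any request triggered by this play thus has size at most $2j\le8(n+1-t)$. So the new plan either covers the first $\lceil U/2\rceil$ plays or uses all $\ell$ levels. In the latter case it requests $2^\ell-1\ge n/2\ge U/2$ plays. Since $\mu_i\ge0$, the value bound follows. ∎

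### 3.2. Running the plans together

Only one play per instant is really available. Algorithm 1 therefore gives each plan a virtual clock, which stands still while a request of that plan is unfinished. Feedback waits in a buffer until it is *due*: an entry requested at virtual instant $t$ with delay $\tau$ is due at the end of virtual instant $t+\tau$.

> **Algorithm 1: Buffered Plans with Stopped Clocks (BPSC)**
>
> Input: a family of doubling plans. Give each arm $i$ an empty buffer and a clock $c_i=1$.
>
> At each real instant:
> 1. **Request.** For each arm with no open request, ask its plan whether it makes its next request at virtual instant $c_i$. If so, open that request. The arms that now have an open request are *busy* in this instant.
> 2. **Play.** If some arm is busy, make one play for the open request of lowest level, breaking ties by arm index. Close the request if this was its last play.
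> 3. **Update.** Put arriving feedback in the buffers. For each arm that was not busy, give its plan the feedback due at the end of $c_i$, and increase $c_i$ by one.

For the analysis, let BPSC continue after instant $n$ until all plans have finished. Only plays made by instant $n$ count towards $N_i$.

Let $t_{i,k}$ be the virtual instant at which arm $i$ requests level $k$, or $\infty$ if it never does. Call $\Gamma_i=(t_{i,k})_{k<\ell}$ the *trace* of the arm. Its *lag* $\Lambda_{i,k}$ is the number of real instants in which it is busy with requests of level at most $k$, with $\Lambda_{i,-1}=0$. The request of level $k$, if made, is open during the real instants
$$t_{i,k}+\Lambda_{i,k-1},\ \dots,\ t_{i,k}+\Lambda_{i,k}-1.\tag{3}$$

**Lemma 3.** *Under BPSC each plan behaves exactly as it would alone, with the same stack and private randomness. In particular, the pairs $(\theta_i,\Gamma_i)$ are independent across arms, and the real schedule is a function of the traces.*

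*Proof.* Consider an entry with delay $\tau$ in the request of level $k$. By (3), it reaches the buffer by the end of real instant $t_{i,k}+\Lambda_{i,k}-1+\tau$. The virtual instant $t_{i,k}+\tau$ ends no earlier than real instant $t_{i,k}+\tau+\Lambda_{i,k}$. Thus each entry is delivered exactly when due, which proves the first claim and the independence. The openings, priorities and clock movements depend only on the traces. ∎

The next lemma bounds the additive price of sharing the plays. Its proof is in Appendix A. The difficulty is that delayed arms make their later requests at shifted times, so the load bound does not directly control real congestion. We write $\Gamma_S$ for the traces of a set $S$ of arms.

**Lemma 4.** *Suppose that the family has load at most $\varepsilon$. For every real $y\ge4$, every set $S$ of at most $y$ arms, every $i\in S$ and every $-1\le k<\ell$,*
$$\mathbb P\{\Lambda_{i,k}>16y\,2^k\mid\Gamma_S\}\le e^{-y}.$$

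We can now transfer the value of a family to a policy.

**Theorem 5.** *If BPSC is run on a family of doubling plans with value $V$ and load at most $\varepsilon$, then its expected reward is at least $2^{-11}V$.*

The bound does not depend on the delays or on the number of rounds of feedback that the plans use.

*Proof.* Condition on $(\theta_i,\Gamma_i)$, and suppose that arm $i$ makes a request. Let $h$ be its highest level, so that $U_i<2^{h+1}$.

If $h\ge9$, put $k=h-9$. By (2),
$$t_{i,k}\le t_{i,h}\le n+1-64\cdot2^k.$$
By Lemma 3, and Lemma 4 with $y=4$ and $S=\{i\}$, we have $\Lambda_{i,k}\le64\cdot2^k$ with probability at least $1/2$. In that case (3) shows that level $k$ is completed by instant $n$, so $N_i\ge2^k>2^{-10}U_i$.

If $h\le8$, a single play already gives $N_i>2^{-10}U_i$. Requests of level 0 open at their virtual times. Suppose that the request of arm $i$ is not served at $t=t_{i,0}\le n$. Let $(t-w,t]$ be the longest run of instants ending at $t$ in which level 0 is served. Then $w\ge1$ other arms opened level 0 during this run. For a fixed $w$, the arms do so independently, with probabilities summing to at most $\varepsilon w$. The failure probability is therefore at most
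$$\sum_{w\ge1}\frac{(\varepsilon w)^w}{w!}\le\sum_{w\ge1}(e\varepsilon)^w<\frac12.$$

In both cases $\mathbb E[N_i\mid\theta_i,\Gamma_i]\ge2^{-11}U_i$. Multiply by $\mu_i$, take expectations, sum over $i$ and apply (1). ∎

## 4. Computing the Plans

It remains to find a valuable family of small load. Suppose that a class of doubling plans for arm $i$ is described by a finite acyclic Markov decision process (MDP). A state $\sigma$ specifies the current instant $t(\sigma)$, the next level $k(\sigma)$ and the posterior mean $\bar\mu(\sigma)$. The plan can end the instant or, if (2) permits, take the action "req" that requests the next level. Consider the following linear program in the variables $x_i(\sigma,a)\ge0$:
$$\begin{aligned}
\max\quad&\sum_{i,\sigma}2^{k(\sigma)}\bar\mu(\sigma)\,x_i(\sigma,\mathrm{req})\\
\text{s.t.}\quad&\sum_a x_i(\sigma,a)=\mathbb I\{\sigma\text{ is initial}\}+\sum_{\sigma',a}x_i(\sigma',a)P_i(\sigma\mid\sigma',a)&&\text{for all }i,\sigma,\\
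&\sum_i\sum_{\sigma:\,t(\sigma)=t}2^{k(\sigma)}x_i(\sigma,\mathrm{req})\le\varepsilon&&\text{for all }t.
\end{aligned}\tag{4}$$

The state–action probabilities of any family in the class with load at most $\varepsilon$ are feasible, even if its plans depend on the whole history. By the tower rule, the objective equals the value of the family. Conversely, choosing action $a$ in state $\sigma$ with probability proportional to $x_i(\sigma,a)$ realizes any feasible solution. Solving (4) thus gives the best such family in time polynomial in the size of the MDPs.

### 4.1. Random delays

**Theorem 6.** *For arbitrary delay laws, a policy with expected reward at least $2^{-23}\,\mathrm{OPT}$ can be computed in time $n^{O(\log n)}\mathrm{poly}(L)$. If every delay law is geometric, the time is $\mathrm{poly}(L)$.*

*Proof.* Let the state record the instant, the posterior node and, for each requested level, its request time and its number of outstanding entries. There are $(n+1)^{O(\ell)}$ states per posterior node.

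To see that this is an MDP, fix the plan's randomness. A history then specifies the rewards and delays of the revealed entries, and a lower bound on the delay of each outstanding entry. Entries are independent given $\theta_i$, and delays are independent of $\theta_i$ and of the rewards. Hence the posterior is determined by the revealed rewards, in whatever order they arrived, and the outstanding rewards remain i.i.d. given $\theta_i$. An outstanding entry requested at $t'$ arrives at the end of $t$, independently of the others, with probability
$$\mathbb P\{\tau_{i,1}=t-t'\mid\tau_{i,1}\ge t-t'\}.$$
The transitions can therefore be computed from binomial probabilities and the posterior graph. For geometric delays this probability is constant, so it suffices to record the instant, the node, the next level and the total number of outstanding entries.

Given any policy $\pi$, apply Lemmas 1 and 2 and thin by $\varepsilon/3$. This shows that (4) has value at least $\varepsilon R(\pi)/6$. By Theorem 5, BPSC run on an optimal solution earns at least $\mathrm{OPT}/(6\cdot2^{20})$. ∎

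### 4.2. Fixed delays

Now let the delay of arm $i$ equal $d_i-1$, so that a play at $t$ can first affect a decision at $t+d_i$. We may assume $d_i\le n$, because no feedback is usable when $d_i\ge n$.

The MDP above is large because each of up to $\ell$ outstanding requests can have any of $d_i$ request times. Call a set $A\subseteq\{1,\dots,n\}$ a *$d$-calendar* if it has at most $32\ell$ elements in any $d$ consecutive instants. The next lemma, proved in Appendix B, moves all requests onto calendars without losing any round of feedback.

**Lemma 7.** *For each $d\le n$ one can compute, in time $\mathrm{poly}(n)$, a list $\mathcal A(d)$ of $d$-calendars that includes the residue classes modulo $d$, such that the following holds. For every policy $\pi$ there is a family of timely plans with value at least $R(\pi)$ and load at most 44, in which plan $i$ first draws a calendar from $\mathcal A(d_i)$ and then makes requests only at its instants.*

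This gives our main result.

**Theorem 8.** *For arbitrary arm-dependent fixed delays, a policy with expected reward at least $2^{-29}\,\mathrm{OPT}$ can be computed in time $\mathrm{poly}(L)$.*

*Proof.* Let the MDP of arm $i$ begin with the choice of a calendar $A\in\mathcal A(d_i)$, and allow requests only at instants in $A$. A state records $A$, the instant $t$, the next level, the posterior node and the multiset of request times of the outstanding levels. The outstanding levels are the most recent ones, so their sizes are determined by the state.

The multiset has at most $\ell$ elements, drawn from the at most $32\ell$ points of $A\cap(t-d_i,t]$. The number of possibilities is at most
$$\binom{33\ell}{\ell}\le(33e)^\ell\le(n+1)^7.$$
Hence (4) has polynomial size.

Given $\pi$, apply Lemmas 7 and 2 and thin by $\varepsilon/132$. Lemma 2 preserves the calendars, so (4) has value at least $\varepsilon R(\pi)/264$. Theorem 5 gives a reward of at least $\mathrm{OPT}/(264\cdot2^{20})$. ∎

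In the *batched* problem, the $n=rd$ plays are made in $r$ batches of size $d$. An arm may appear several times in a batch, and all outcomes of a batch are revealed when it ends.

**Corollary 9.** *For all $r$ and $d$, a batched policy that earns at least $2^{-29}$ times the optimal batched reward can be computed in time $\mathrm{poly}(L)$.*

*Proof.* Run the algorithm of Theorem 8 with all $d_i=d$. Its decisions in a batch use only feedback from earlier batches, so it is a batched policy.

Given any batched policy $\pi$, let plan $i$ simulate $\pi$ as in Lemma 1. It draws $a$ uniformly from $\{1,\dots,\lceil d/2\rceil\}$ and requests its plays of batch $j=0,\dots,r-1$ at instant $jd+a$. The feedback that it needs is available, and it uses a single residue class. It is timely because $n+1-jd-a\ge(n-jd)/2$. The family has value $R(\pi)$ and load at most 2, so it can replace the family of Lemma 7 in the previous proof. ∎

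## 5. Conclusion and future work

We showed that Bayesian bandits with fixed delays admit a polynomial-time constant-factor approximation with no relation assumed between the delays and the horizon. Buffers let every arm follow its own plan exactly, and the lag caused by the other arms is proportional to the arm's own number of plays.

Several questions remain. For general random delays, our running time is only quasi-polynomial. Our constants were not optimized and are very large, so the earlier algorithms have better guarantees when the delays are short. Finally, Corollary 9 does not cover batches of unequal sizes.

## References

- Caro, F. and Yoo, O. S. Indexability of bandit problems with response delays. *Probability in the Engineering and Informational Sciences*, 24, 2010.
- Eick, S. G. The two-armed bandit with delayed responses. *Annals of Statistics*, 16, 1988.
- Farias, V. F. and Madan, R. The irrevocable multiarmed bandit problem. *Operations Research*, 59, 2011.
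- Guha, S. and Munagala, K. Approximation algorithms for budgeted learning problems. *STOC*, 2007.
- Guha, S. and Munagala, K. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
- Guha, S., Munagala, K., and Pál, M. Multiarmed bandit problems with delayed feedback. arXiv:1011.1161, 2010.
- Gupta, A., Krishnaswamy, R., Molinaro, M., and Ravi, R. Approximation algorithms for correlated knapsacks and non-martingale bandits. *FOCS*, 2011.
- Hardwick, J., Oehmke, R., and Stout, Q. F. New adaptive designs for delayed response models. *Journal of Statistical Planning and Inference*, 136, 2006.
- Joulani, P., György, A., and Szepesvári, Cs. Online learning under delayed feedback. *ICML*, 2013.
- Kleinrock, L. *Queueing Systems, Volume II: Computer Applications*. Wiley, 1976.
- Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
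- Leighton, F. T., Maggs, B. M., and Rao, S. B. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14, 1994.
- Ma, W. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 43, 2018.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 44, 2016.
- Upfal, E. Efficient schemes for parallel communication. *Journal of the ACM*, 31, 1984.
- Whittle, P. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.
- Wu, H. and Wager, S. Thompson sampling with unrestricted delays. *EC*, 2022.

## Appendix A. Proof of Lemma 4

We use induction on $k$, for all $y$, $S$ and $i$ simultaneously. The case $k=-1$ is trivial. Fix $k\ge0$, put $m=2^k$, and condition on $\Gamma_S$ throughout. By Lemma 3, the other traces remain independent with unchanged laws.

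If arm $i$ does not request level $k$, then $\Lambda_{i,k}=\Lambda_{i,k-1}$, and the induction hypothesis with $2y$ applies. Otherwise put
$$b=t_{i,k}+\lfloor16ym\rfloor.$$
Define the *age* of the level-$h$ request of arm $j$ as $z=b-t_{j,h}$. Call this request a *straggler* if
$$h\le k,\qquad z\ge32ym,\qquad \Lambda_{j,h-1}>z/2.$$
For integers $p\ge0$, let $W_p$ be the total size of the requests that belong to arms outside $S$, have level at most $k$, and have age in $\{0,\dots,\lfloor2^{p+6}ym\rfloor-1\}$. Consider the events
$$E_1=\{\Lambda_{i,k-1}>12ym\},\qquad E_2=\{\text{there is a straggler}\},\qquad E_3=\bigcup_{p\ge0}\{W_p\ge2^{p+1}ym\}.$$

**A large lag implies one of these events.** Suppose that $\Lambda_{i,k}>16ym$ and that $E_1$ and $E_2$ both fail. By (3), the level-$k$ request of arm $i$ is open for more than $4ym$ consecutive instants ending at $b$. In each of them a request of level at most $k$ is served.

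Let $(b-w,b]$ be the longest run ending at $b$ in which such requests are served, so that $w>4ym$. No request of level at most $k$ was open at instant $b-w$. All $w$ plays of the run therefore belong to requests that opened during the run.

If such a request has age $z$, then $z\ge0$, and (3) gives $\Lambda_{j,h-1}>z-w$. If $z\ge8w$, it would be a straggler. Hence all these requests have age less than $8w$.

Each arm has fewer than $2m$ plays at levels up to $k$, so the arms in $S$ account for fewer than $2ym<w/2$ plays of the run. Choose $p$ with $2^{p+2}ym\le w<2^{p+3}ym$. The remaining plays are counted in $W_p$, so $W_p>w/2\ge2^{p+1}ym$, and $E_3$ holds.

**Probability of $E_1$.** Since $12ym=16(3y/2)2^{k-1}$, the induction hypothesis gives $\mathbb P(E_1)\le e^{-3y/2}$.

**Probability of $E_2$.** Consider a request of arm $j$ with level $h\le k$ and age $z\ge32ym$. Put
$$y'=\frac{z}{16\cdot2^h}\ge2y\,2^{k-h}.$$
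Then $y'\ge|S|+1$ and $z/2=16y'2^{h-1}$. By the induction hypothesis for $S\cup\{j\}$, this request is a straggler with probability at most $e^{-y'}$, given $\Gamma_{S\cup\{j\}}$.

At level $h$, the arms in $S$ therefore contribute at most $y\exp(-2y2^{k-h})$ stragglers in expectation. For the other arms, the load bound gives
$$\sum_{j\notin S}\mathbb P\{t_{j,h}=b-z\}\le\varepsilon2^{-h}\quad\text{for every }z.$$
Using $1/(1-e^{-1/a})\le1+a$ for $a>0$, their contribution is at most
$$\varepsilon2^{-h}\sum_{z\ge32ym}\exp\Big(-\frac{z}{16\cdot2^h}\Big)\le17\varepsilon\exp(-2y2^{k-h}).$$
Summing over $h\le k$ yields
$$\mathbb P(E_2)\le(y+1)\sum_{q\ge0}e^{-2y2^q}\le2(y+1)e^{-2y}.$$

**Probability of $E_3$.** The variable $W_p/m$ is a sum of independent terms in $[0,2]$, one for each arm outside $S$. Its mean is at most $\varepsilon2^{p+6}y=2^{p-3}y$. Since $e^x\le1+4x$ on $[0,2]$, we have $\mathbb E[e^{W_p/m}]\le\exp(2^{p-1}y)$. Markov's inequality gives
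$$\mathbb P(E_3)\le\sum_{p\ge0}\exp\big(-\tfrac32\,2^py\big)\le2e^{-3y/2}.$$

For $y\ge4$, the three bounds add up to at most
$$e^{-y}\big(3e^{-y/2}+2(y+1)e^{-y}\big)\le e^{-y}\big(3e^{-2}+10e^{-4}\big)<e^{-y}.$$
This completes the induction. ∎

## Appendix B. Proof of Lemma 7

Put $Q=8\ell$, $g=n/Q$ and $g'=n/Q^2$. Call $d$ *short* if $d<2g$, and *long* otherwise. As in Lemma 1, plan $i$ simulates $\pi$ and the other arms privately. We show that the arms with short delays have total load at most 8, and those with long delays at most 36.

### B.1. Short delays

Here $\ell d<n/4$. Draw $a$ uniformly from $\{1,\dots,\lceil n/4\rceil\}$, and let $N_i$ be the number of plays of arm $i$ in the simulated run. For $k=0,\dots,\ell$, if $N_i\ge2^k$, the plan raises its total number of requested plays to $\min\{2^{k+1}-1,n\}$ at instant $a+kd$. Otherwise it stops.

This is feasible. The event $\{N_i\ge2^k\}$ is determined by the private randomness and the first $2^k-1$ stack entries, which have all arrived by then.

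We have $N_i\le U_i\le2N_i$, so the value is at least $\mathbb E[\mu_iN_i]$. All requests lie in one residue class modulo $d$. They precede instant $n/2+1$, so the plan is timely. Their sizes are independent of $a$, so the load at any instant is at most $(4/n)\mathbb E[U_i]\le8\,\mathbb E[N_i]/n$. Since $\sum_i\mathbb E[N_i]\le n$, these loads sum to at most 8.

### B.2. Long delays

Write $n=rd+s$ with $0\le s<d$, so that $1\le r\le Q/2$. We will move plays by a random map of continuous time $[0,n)$. To control all arms together, we need a density bound that does not depend on $d$.

Let $D(y)$ be the distance from $y$ to the finite set
$$\Phi=\{jn/q:\ 1\le q\le Q/2,\ 0\le j\le q\},$$
where $j$ and $q$ are integers. Distinct points of $\Phi$ are at least $4n/Q^2=4g'$ apart. For $y\notin\Phi$ define
$$H(x,y)=\sum_{\gamma\in\{g,\,g',\,D(y)\}}\frac2\gamma\,\mathbb I\{|x-y|\le3\gamma\}.$$
Then
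$$\int_0^nH(x,y)\,dx\le36.\tag{5}$$

**Lemma 10.** *For every long $d$ there are maps $\Psi_u:[0,n)\to[0,n)$, indexed by $u\in[0,1)$, with the following properties.*

1. *$\Psi_u$ is nondecreasing, and $\Psi_u(x+d)\ge\Psi_u(x)+d$ whenever $x+d<n$.*
2. *$n-\Psi_u(x)\ge(n-x)/4$.*
3. *For fixed $x$ and uniform $u$, the variable $\Psi_u(x)$ has density at most $H(x,\cdot)$.*
4. *$\Psi_u$ maps each period $[jd,(j+1)d)\cap[0,n)$ into itself and takes at most $2Q$ values there, each an explicit affine function of $u$.*

*Proof.* Split $[0,d)$ into the *head* $[0,s)$ and the *tail* $[s,d)$. Any interval of length at least $\gamma$ can be cut into equal pieces of length in $[\gamma,2\gamma)$, which we call cells of *scale* $\gamma$. Cut the head as follows:

- if $s\ge g$, into cells of scale $g$;
- if $g'\le s<g$, into cells of scale $g'$;
- if $0<s<g'$, into $r$ *tiny* cells of length $\rho=s/r$.

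If the tail has length at least $g$, cut it into cells of scale $g$. Otherwise $s>g$, because $d\ge2g$, and we append the tail to the last cell of the head.

Repeat this partition with period $d$ and restrict it to $[0,n)$. The last, partial period consists of exactly one head, so every cell of scale $\gamma$ has length in $[\gamma,3\gamma)$. A period has at most $Q$ cells of scale $g$ and at most $Q$ other cells.

*Cells of scale $\gamma$.* If $x$ lies in such a cell with left end $a$, set
$$\Psi_u(x)=a+u\gamma/2.$$
The image lies in the same cell, and the map commutes with shifts by $d$. Since $n-a\ge\gamma$, we have $n-\Psi_u(x)\ge(n-a)/2\ge(n-x)/2$. The density is $2/\gamma$ and is supported within $3\gamma$ of $x$.

*Tiny cells.* Here the cell length depends on $d$, so we use a random contraction towards a point of $\Phi$. Suppose that $x$ lies in tiny cell $c\in\{0,\dots,r-1\}$ of period $j\in\{0,\dots,r\}$. Put
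$$f_j=jn/r=jd+j\rho,\qquad \Delta=(c-j+\tfrac12)\rho,\qquad \alpha=(1+u)/2,$$
and set
$$\Psi_u(x)=f_j+\alpha\Delta.$$
The midpoint of the cell is $f_j+\Delta$, and $\rho/2\le|\Delta|<s$.

The image is a convex combination of $f_j\in[jd,jd+s]$ and this midpoint, with positive weight on the midpoint. It therefore lies in the same head, and it increases with $c$. Replacing $j$ by $j+1$ increases it by $d+(1-\alpha)\rho\ge d$.

For property 2, if $j=r$, then $f_j=n$, so $n-\Psi_u(x)\ge|\Delta|/2$ and $n-x\le|\Delta|+\rho/2\le2|\Delta|$. If $j<r$, then $n-\Psi_u(x)>(r-j)d$ and $n-x<2(r-j)d$.

For property 3, let $y=\Psi_u(x)$. Since $|y-f_j|<g'$, the point of $\Phi$ nearest to $y$ is $f_j$, and $D(y)=\alpha|\Delta|$. The density is $2/|\Delta|\le2/D(y)$, and
$$|x-y|\le\rho/2+(1-\alpha)|\Delta|\le\tfrac32|\Delta|\le3D(y).$$

In both constructions the image stays in its own cell or, for tiny cells, in its own head. So $\Psi_u$ is nondecreasing on all of $[0,n)$ and preserves periods. ∎

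We now define the plan of an arm with long delay $d$. Draw $u$ and $v$ uniformly from $[0,1)$, independently of each other and of the simulation, and put
$$\psi(t)=1+\lfloor\Psi_u(t-1+v)\rfloor.$$
Whenever the simulated policy plays arm $i$ at instant $t$, the plan requests that play at instant $\psi(t)$.

**Feasibility and value.** The map $\psi$ is nondecreasing, so the order of the plays is preserved. The decision of $\pi$ at $t$ uses only entries of arm $i$ played at instants $t'\le t-d$. By property 1, these were requested at $\psi(t')\le\psi(t)-d$, so they are available. The plan makes exactly $N_i$ plays and has value $\mathbb E[\mu_iN_i]$.

**Timeliness.** Property 2 gives $4(n+1-\psi(t))>n-t$. Both sides are integers, so $n+1-t\le4(n+1-\psi(t))$. Thus at most $4(n+1-t')$ instants $t$ satisfy $\psi(t)\ge t'$.

**Calendars.** All requests lie in $A_u=\{1+\lfloor\Psi_u(x)\rfloor:0\le x<n\}$. Any $d$ consecutive instants meet at most two periods, so they contain at most $4Q=32\ell$ points of $A_u$. By property 4, $A_u$ is determined by $O(Q^2)$ affine functions of $u$, each of which crosses at most $n$ integers. Hence there are $O(nQ^2)$ distinct sets $A_u$, and they can be listed by sorting the crossing points. These sets and the residue classes form $\mathcal A(d)$. For short $d$, the residue classes alone suffice.

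**Load.** Let $p_i(t)$ be the probability that $\pi$ plays arm $i$ at $t$, and let $\psi_i$ be the map used by arm $i$. Since $\sum_ip_i(t)\le1$ and $H$ is the same for all arms, property 3 and (5) bound the total load at $t'$ of the arms with long delays by
$$\sum_t\sum_{i:\,d_i\text{ long}}p_i(t)\,\mathbb P\{\psi_i(t)=t'\}\le\sum_{t=1}^n\int_{t-1}^{t}\int_{t'-1}^{t'}H(x,y)\,dy\,dx\le36.$$

Together with Section B.1, the family has load at most 44. By (1), its value is at least $R(\pi)$. This proves Lemma 7. ∎
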